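\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The hidden convexity of Hamilton-Jacobi-Bellman equations\\ combined with algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The Hamilton-Jacobi-Bellman (HJB) equation of a controlled fully coupled forward-backward stochastic differential equation contains an algebraic equation. Its diffusion matrix may degenerate and depends on the unknown function and its gradient, and its subsolutions do not in general form a convex set. We show that the algebraic equation restores convexity after a sup-convolution and an exponential change of the unknown. Suppose that the coefficients are Lipschitz, let $L_3$ be the Lipschitz constant of the forward diffusion in $z$, and let $L_3R<1$. Then every viscosity subsolution which is $R$-Lipschitz in space lies within $O(\eps)$ of a smooth subsolution whose $k$-th space derivatives are $O(\eps^{1-k})$. These are the optimal orders, known from Krylov's regularization in the convex case. Consequently, a viscosity solution in this class is the supremum of the classical subsolutions. We prove a converse for the equations $\partial_tw+\frac12\tr[a(Dw)D^2w]=0$ with continuous $a\geq0$. For small gradients, such an equation has the hidden convexity if and only if it is generated by a Lipschitz algebraic equation, and if and only if $|a(p)^{1/2}-a(q)^{1/2}|\leq C|a(q)^{1/2}(p-q)|$.

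\section{Introduction}

The verification method bounds the value of a minimization problem from below by a smooth subsolution of its Hamilton-Jacobi-Bellman (HJB) equation. For controlled diffusions, Fleming and Vermes \cite{FV} proved that these bounds exhaust the value function even when it is not smooth (see \cite{BdF} for recent work on duality). Krylov \cite{Kr} constructed smooth subsolutions at distance $O(\eps)$ from the value function, with $k$-th space derivatives of order $\eps^{1-k}$. His construction is the basis of the error analysis of monotone schemes \cite{BJ}.

In this paper, we consider the HJB equation
\begin{equation}\label{hjb}
\partial_tW(t,x)+\inf_{u\in U}H(t,x,W(t,x),DW(t,x),D^2W(t,x),u)=0,
\end{equation}
in which
\begin{equation}\label{ham}
H(t,x,y,p,A,u)=\tfrac12\tr[\sigma\sigma\tp(t,x,y,V,u)A]+p\tp b(t,x,y,V,u)+g(t,x,y,V,u)
\end{equation}
and $V=V(t,x,y,p,u)$ is determined by the algebraic equation
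\begin{equation}\label{alg}
V=p\tp\sigma(t,x,y,V,u).
\end{equation}
It belongs to the control problem $W(t,x)=\operatorname{ess\,inf}_uY_t^{t,x;u}$, where $u$ runs over the adapted $U$-valued processes and $Y=Y^{t,x;u}$ comes from the fully coupled forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{fbsde}
\left\{\begin{array}{l}
dX_s=b(s,X_s,Y_s,Z_s,u_s)ds+\sigma(s,X_s,Y_s,Z_s,u_s)dB_s,\\
dY_s=-g(s,X_s,Y_s,Z_s,u_s)ds+Z_sdB_s,\\
X_t=x,\quad Y_T=\phi(X_T).
\end{array}\right.
\end{equation}

Equation (\ref{alg}) goes back to the four step scheme of Ma, Protter and Yong \cite{MPY}. Li and Wei \cite{LW}, under monotonicity conditions, and Hu, Ji and Xue \cite{HJX}, under weak coupling, showed that $W$ is a viscosity solution to (\ref{hjb}). In \cite{HJX}, $W$ is also shown to lie below any other solution $\tilde W$ in suitable classes. For controlled systems in which $\sigma$ depends on $(y,z)$, the opposite inequality is obtained there by verification, assuming that $\tilde W$ is smooth and $\sigma$ is bounded. We ask how much is lost by insisting on smoothness, and what part the algebraic equation plays in the answer.

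The difficulty is a lack of convexity. Krylov's method averages translates of a subsolution, so it needs averages of subsolutions to be subsolutions. This is false already for the scalar coefficient $\sigma(z)=\sqrt{1+z^2}$ with $b=g=0$, which gives
\[
\partial_tW+\frac{\partial_{xx}W}{2(1-|\partial_xW|^2)}=0.
\]
The closest earlier result is due to Bouchard and Nutz \cite{BN}. They extended Krylov's method to controlled decoupled FBSDEs, so that $b$ and $\sigma$ do not depend on $(y,z)$, and they assumed that the operator is concave in $(y,p)$ (their Assumption (E)). Chen and Zhu \cite{CZ} approximate Lipschitz subsolutions of degenerate viscous Hamilton-Jacobi equations whose diffusion matrix depends only on $x$. Harvey, Lawson and Pli\'s \cite{HLP} obtain smooth approximations, without rates, for convex subequations and for one nonconvex example.

Our first result, Theorem \ref{th-main}, is that Krylov's conclusion holds for (\ref{hjb}) with no convexity, nondegeneracy or boundedness assumption. We need only Lipschitz coefficients and a subsolution $w$ which is $R$-Lipschitz in $x$ with $L_3R<1$. Here $L_3$ is the Lipschitz constant of $\sigma$ in $z$, so the last condition is the one that makes (\ref{alg}) a contraction. Apart from adjustments in the time variable, the regularization is
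\begin{equation}\label{formula}
\frac{\eps}{\kappa}\log\big(\rho_\eps*e^{\kappa w^\eps/\eps}\big)-C\eps,
\end{equation}
where $w^\eps$ is the sup-convolution of $w$, $\rho_\eps$ is a mollifier and $\kappa$ is a constant. It works for the following reason. By (\ref{alg}), moving the gradient from $q$ to $p$ changes the coefficients by at most $C|(p-q)\tp\sigma|$, so only the directions which carry noise matter. After the sup-convolution, the cost of freezing the coefficients is the square of this quantity divided by $\eps$. The exponential produces a term of exactly this form with the favourable sign.

It follows that, under the assumptions of \cite{HJX}, the value function is the supremum of the classical subsolutions lying below $\phi$ at time $T$ (Theorem \ref{th-dual}). As a by-product, comparison holds among $R$-Lipschitz sub- and supersolutions when $L_3R<1$.

Our second result is a converse. Wang and Zhang \cite{WZ} noted that a quasilinear equation with diffusion coefficient $\Sigma(p)$ comes from an FBSDE of the form (\ref{fbsde}) if $p\mapsto p\tp\Sigma(p)$ is invertible, and that it often is not. For the equations $\partial_tw+\frac12\tr[a(Dw)D^2w]=0$ and for small gradients, Theorem \ref{th-char} gives a necessary and sufficient condition for such a representation with Lipschitz $\sigma$. It also shows that the representable equations are exactly those for which exponential means of sup-convolutions of subsolutions are subsolutions. No other smooth mean commuting with constants gives a larger class. In one space dimension, with Lipschitz coefficients depending only on the gradient and again for small gradients, the algebraic equation is necessary for smoothing sub- and supersolutions by any method (Theorem \ref{th-1d}). We do not claim this stronger necessity in higher dimensions.

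The tools are classical: the sup-convolution \cite{JLS}, used with a variable parameter as in free boundary problems \cite{Caf}, and the Hopf-Cole transformation. The exponential mean is a form of the regularized maximum (see \cite{HLP,KV}). The nonnegative term in its Hessian is discarded in \cite{HLP}, whereas here it pays for the lack of convexity.

Section 2 contains the assumptions and the basic estimate for the algebraic equation. The smooth subsolutions are constructed in section 3 and compared with the value function in section 4. Section 5 is devoted to the converse, and three auxiliary facts are collected in the Appendix.

\section{The problem formulation}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, so $|S|^2=\tr[SS\tp]$. The symbol $D^k$ denotes derivatives in $x$. Let $T>0$ and let $U$ be a nonempty compact subset of a Euclidean space. The functions $b,\sigma,g$ are defined on $[0,T]\times\R^n\times\R\times\R^{1\times d}\times U$ and take values in $\R^n$, $\R^{n\times d}$ and $\R$.

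\begin{assumption}\label{as}
The functions $b,\sigma,g$ are continuous, and there are $L,L_3>0$ such that, for $\psi=b,\sigma,g$ and all values of the arguments,
\begin{align*}
|\psi(t,x,y,z,u)-\psi(t,x',y',z',u)|&\leq L(|x-x'|+|y-y'|+|z-z'|),\\
|\sigma(t,x,y,z,u)-\sigma(t,x,y,z',u)|&\leq L_3|z-z'|.
\end{align*}
\end{assumption}

For $L_3|p|<1$, the contraction principle gives a unique solution $V$ to (\ref{alg}). It is continuous in all variables. If $L_3R<1$, then $|V|\leq C(1+|x|+|y|)$ for $|p|\leq R$. Set
\[
\Sigma(t,x,y,p,u)=\sigma(t,x,y,V,u),\qquad f(t,x,y,p,u)=p\tp b(t,x,y,V,u)+g(t,x,y,V,u),
\]
so that $H=\frac12\tr[\Sigma\Sigma\tp A]+f$. We abbreviate $\cH[v]=\inf_{u\in U}H(t,x,v,Dv,D^2v,u)$.

Let $\Lip_R$ be the set of continuous functions on $[0,T]\times\R^n$ which are $R$-Lipschitz in $x$. A test function touching an element of $\Lip_R$ has gradient of norm at most $R$ at the contact point. Hence the following definition makes sense (see \cite{CIL}).

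\begin{definition}
(i) Let $L_3R<1$. A function $w\in\Lip_R$ is a viscosity subsolution (resp. supersolution) to (\ref{hjb}) if $\partial_t\varphi+\cH[\varphi]\geq0$ (resp. $\leq0$) at every point of $(0,T)\times\R^n$ at which $w-\varphi$ has a local maximum (resp. minimum) equal to zero, for every $\varphi\in C^{1,2}$. A viscosity solution has both properties.

(ii) A function $v\in C^{1,2}([0,T]\times\R^n)$ is a classical subsolution (resp. supersolution) if $L_3\|Dv\|_\infty<1$ and $\partial_tv+\cH[v]\geq0$ (resp. $\leq0$) everywhere.
\end{definition}

Terminal conditions will be stated separately. The next result serves only to connect our theorems with the control problem.

\begin{theorem}[{\cite[Lemmas 3.3, 3.7 and Theorem 3.11]{HJX}}]\label{th-hjx}
Suppose Assumptions 2.1 and 3.10 of \cite{HJX} hold. (They consist of Assumption \ref{as}, the Lipschitz continuity of $\phi$, and explicit smallness conditions on the Lipschitz constants of $b$ and $\sigma$ in $(y,z)$.) Then the value function $W$ of (\ref{fbsde}) belongs to $\Lip_R$ for some $R$ with $L_3R<1$, and it is a viscosity solution to (\ref{hjb}) with $W(T,\cdot)=\phi$.
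\end{theorem}

The algebraic equation enters our construction through the following estimate. Put
\[
\omega(t,t_0;x,y,z,u)=\sum_{\psi=b,\sigma,g}|\psi(t,x,y,z,u)-\psi(t_0,x,y,z,u)|.
\]

\begin{lemma}\label{le-key}
Suppose Assumption \ref{as} holds and $L_3R<1$. There is $N>0$, depending only on $L,L_3,R$, with the following property. Let $\Sigma,f$ be evaluated at $(t,x,y,p,u)$ with $|p|\leq R$, and let $b_0,\sigma_0,g_0$ be the values of $b,\sigma,g$ at any point $(t_0,x_0,y_0,z_0,u)$. Then
\begin{equation}\label{key}
|\Sigma-\sigma_0|+|f-p\tp b_0-g_0|\leq N\big(r+|z_0-p\tp\sigma_0|\big),
\end{equation}
where $r=|x-x_0|+|y-y_0|+\omega(t,t_0;x_0,y_0,z_0,u)$.
\end{lemma}

\begin{proof}
By (\ref{alg}), $V-z_0=p\tp(\Sigma-\sigma_0)+(p\tp\sigma_0-z_0)$. Since $|\Sigma-\sigma_0|\leq(1+L)r+L_3|V-z_0|$, we get
\[
(1-L_3R)|V-z_0|\leq R(1+L)r+|z_0-p\tp\sigma_0|.
\]
Each of $b,\sigma,g$ changes by at most $(1+L)r+L|V-z_0|$ between $(t,x,y,V,u)$ and $(t_0,x_0,y_0,z_0,u)$. This gives (\ref{key}).
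\end{proof}

\section{The existence of smooth subsolutions}

\begin{theorem}\label{th-main}
Suppose Assumption \ref{as} holds and $L_3R<1$. Let $w\in\Lip_R$ be a viscosity subsolution to (\ref{hjb}), and let $\eps\in(0,1]$.

(i) There is a classical subsolution $v\in C^\infty([0,T]\times\R^n)$ such that
\begin{equation}\label{bounds}
w-C\eps\leq v\leq w,\qquad|Dv|\leq R+\eps,\qquad|D^kv|\leq C_k\eps^{1-k}\quad(k\geq2).
\end{equation}
The constants depend only on $n,T,L,L_3,R$ and $k$.

(ii) Suppose in addition that $w,b,\sigma,g$ are $\frac12$-H\"older continuous in $t$, with a constant $\Lambda$ independent of the other variables. Then one can take for $v$ the function (\ref{vtau}) below with $\tau=c\eps^2$, and
\[
|\partial_t^jD^kv|\leq C_{j,k}\,\eps^{1-2j-k}\qquad(j+k\geq1).
\]
The constants $c>0$ and $C_{j,k}$ depend also on $\Lambda$.
\end{theorem}

\subsection{The regularization}

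For $w\in\Lip_R$ and $\delta>0$, the sup-convolution in space is
\begin{equation}\label{supconv}
w^\delta(t,x)=\max_{\hat x\in\R^n}\Big\{w(t,\hat x)-\frac{|\hat x-x|^2}{2\delta}\Big\}
=\max_{|p|\leq R}\Big\{w(t,x+\delta p)-\frac\delta2|p|^2\Big\}.
\end{equation}
It belongs to $\Lip_R$, is $\frac32R^2$-Lipschitz in $\delta$, and satisfies $w\leq w^\delta\leq w+\frac12R^2\delta$. The next lemma allows us to replace the diffusion coefficient by any matrix $S$, at a quadratic cost.

\begin{lemma}\label{le-sup}
Let $w\in\Lip_R$ be a viscosity subsolution, let $\delta\in C^1([0,T])$ be positive, and let $M\in\R$. Put $\tilde w(t,x)=w^{\delta(t)}(t,x)-M\delta(t)$. Suppose that $\varphi\in C^{1,2}$ and that $\tilde w-\varphi$ has a local maximum at $(t,x)\in(0,T)\times\R^n$. Let $p=D\varphi(t,x)$ and $\hat x=x+\delta(t)p$. Then $|p|\leq R$ and, for all $u\in U$ and $S\in\R^{n\times d}$,
\begin{equation}\label{supineq}
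\partial_t\varphi+\Big(M-\frac{|p|^2}2\Big)\delta'+\frac12\tr[SS\tp D^2\varphi]+\frac{|\hat\Sigma-S|^2}{2\delta}+\hat f\geq0\quad\text{at }(t,x),
\end{equation}
where $\hat\Sigma,\hat f$ are the values of $\Sigma,f$ at $(t,\hat x,w(t,\hat x),p,u)$.
\end{lemma}

\begin{proof}
Let $\bar x$ be a maximizer in the definition of $w^{\delta(t)}(t,x)$, and put
\[
\Theta(s,x_1,x_2)=\varphi(s,x_2)+\frac{|x_1-x_2|^2}{2\delta(s)}+M\delta(s).
\]
Then $w(s,x_1)-\Theta(s,x_1,x_2)$ has a local maximum at $(t,\bar x,x)$. The equality $D_{x_2}\Theta=0$ gives $\bar x=\hat x$ and $D_{x_1}\Theta=p$. Now (\ref{supineq}) is Lemma \ref{le-two} (i) in the Appendix.
\end{proof}

With $N$ from Lemma \ref{le-key}, we fix
\begin{equation}\label{constants}
M=1+R+\frac{R^2}2,\qquad\lambda=2+128N^2M^2,\qquad\delta(t)=\eps e^{\lambda(T-t)},\qquad K=\frac{4N^2}\eps.
\end{equation}
Let $\tilde w$ be as in Lemma \ref{le-sup} and let $F=e^{K\tilde w}$. Fix a smooth probability density $\rho$ with compact support in $(0,T)\times\{|\xi|<1\}$. For $0\leq\tau\leq\frac12$ define
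\begin{equation}\label{vtau}
v_\tau=\frac1K\log E_\tau,\qquad E_\tau(t,x)=\iint F\big((1-\tau)t+\tau s,\,x+\eps\xi\big)\rho(s,\xi)\,ds\,d\xi.
\end{equation}
Since $\tilde w\in\Lip_R$, also $v_\tau\in\Lip_R$. For $\tau>0$, a change of variables moves all derivatives onto $\rho$, so $v_\tau\in C^\infty([0,T]\times\R^n)$.

We call $\tau\in(0,\frac12]$ \emph{admissible at} $(t_0,x_0)$ if $e^{\lambda\tau T}\leq2$ and, for all $t\in[0,T]$ with $|t-t_0|\leq\tau T$,
\[
|w(t,x_0)-w(t_0,x_0)|\leq\frac\eps2,\qquad\omega\big(t,t_0;x_0,y,V(t_0,x_0,y,p,u),u\big)\leq\frac\eps2
\]
whenever $|y-w(t_0,x_0)|\leq3M\delta(0)$, $|p|\leq R$ and $u\in U$. By uniform continuity, all sufficiently small $\tau$ are admissible at all points of a given compact set.

\subsection{The proof of Theorem \ref{th-main}}

The proof has five steps. In the first three, $(t_0,x_0)\in[0,T]\times\R^n$ is fixed and $\tau$ is admissible at this point. We put $w_0=w(t_0,x_0)$, $\delta_0=\delta(t_0)$ and
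\[
O=\{(t,x):\ 0<t<T,\ |t-t_0|<\tau T,\ |x-x_0|<\eps\}.
\]
The number $E_\tau(t_0,x_0)$ is the integral of $F$ against a smooth probability density with compact support in $O$.

\textbf{Step 1.} We estimate $v_\tau$ and its derivatives. On $\bar O$ we have $\delta_0/2\leq\delta\leq2\delta_0$ and $|w-w_0|\leq(R+\frac12)\eps$. Moreover $\delta\geq\eps$ and $w-M\delta\leq\tilde w\leq w-(1+R)\delta$. Hence
\begin{equation}\label{size}
w_0-3M\delta_0\leq\tilde w\leq w_0-\frac\eps2\ \text{ on }\bar O,\qquad w_0-3M\delta_0\leq v_\tau(t_0,x_0)\leq w_0-\frac\eps2.
\end{equation}
Thus the oscillation of $K\tilde w$ on $\bar O$ is at most $12N^2Me^{\lambda T}$, and
\begin{equation}\label{ratio}
\max_{\bar O}F\leq CE_\tau(t_0,x_0).
\end{equation}
Differentiating the kernel gives $|\partial_t^jD^kE_\tau|\leq C_{j,k}\tau^{-j}\eps^{-k}E_\tau$ at $(t_0,x_0)$. By the chain rule,
\begin{equation}\label{deriv}
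|\partial_t^jD^kv_\tau(t_0,x_0)|\leq C_{j,k}\,\tau^{-j}\eps^{1-k}\qquad(j+k\geq1).
\end{equation}

\textbf{Step 2.} We freeze the coefficients. Fix $u\in U$ and set
\[
y_0=v_\tau(t_0,x_0),\qquad p_0=Dv_\tau(t_0,x_0),\qquad z_0=V(t_0,x_0,y_0,p_0,u).
\]
Let $b_0,\sigma_0,g_0$ be the values of the coefficients at $(t_0,x_0,y_0,z_0,u)$. We claim that
\begin{equation}\label{frozen}
\partial_t\varphi+\frac12\tr[\sigma_0\sigma_0\tp D^2\varphi]+b_0\tp D\varphi+g_0+\frac K2|z_0-D\varphi\tp\sigma_0|^2\geq\eps
\end{equation}
at every point $(t,x)\in O$ at which $\tilde w-\varphi$ has a local maximum.

Let $p$ and $\hat x$ be as in Lemma \ref{le-sup}, and write $\delta=\delta(t)$. Then $|\hat x-x_0|\leq(1+R)\delta$. By (\ref{size}) and admissibility,
\[
|w(t,\hat x)-y_0|\leq R(1+R)\delta+\frac\delta2+6M\delta,\qquad\omega(t,t_0;x_0,y_0,z_0,u)\leq\frac\delta2.
\]
These three bounds add up to $8M\delta$. With $\chi=|z_0-p\tp\sigma_0|$, Lemma \ref{le-key} yields
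\[
|\hat\Sigma-\sigma_0|+|\hat f-p\tp b_0-g_0|\leq N(8M\delta+\chi).
\]
By Young's inequality,
\[
\frac{|\hat\Sigma-\sigma_0|^2}{2\delta}+\hat f-p\tp b_0-g_0
\leq\frac\delta2+\frac{N^2(8M\delta+\chi)^2}\delta
\leq\Big(\frac12+128N^2M^2\Big)\delta+\frac K2\chi^2.
\]
On the other hand, $(M-\frac12|p|^2)\delta'\leq-\lambda\delta$. So (\ref{supineq}) with $S=\sigma_0$ shows that the left side of (\ref{frozen}) is at least $\frac32\delta\geq\eps$.

\textbf{Step 3.} We linearize and average. Consider the operator with constant coefficients
\[
\mathcal A\psi=\frac12\tr[\sigma_0\sigma_0\tp D^2\psi]+(b_0-K\sigma_0z_0\tp)\tp D\psi+K\Big(g_0+\frac K2|z_0|^2-\eps\Big)\psi.
\]
For $\psi=e^{K\varphi}$, the quotient $(\partial_t\psi+\mathcal A\psi)/(K\psi)$ is the left side of (\ref{frozen}) minus $\eps$. Hence $\partial_tF+\mathcal AF\geq0$ in $O$ in the viscosity sense, and by Lemma \ref{le-lin} in the sense of distributions. Testing with the kernel of (\ref{vtau}) gives $(1-\tau)^{-1}\partial_tE_\tau+\mathcal AE_\tau\geq0$ at $(t_0,x_0)$, that is,
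\[
\frac{\partial_tv_\tau}{1-\tau}+\frac12\tr[\sigma_0\sigma_0\tp D^2v_\tau]+p_0\tp b_0+g_0+\frac K2|z_0-p_0\tp\sigma_0|^2\geq\eps.
\]
The quadratic term vanishes, because $z_0$ solves the algebraic equation for $p_0$. Since $u$ was arbitrary,
\begin{equation}\label{almost}
\frac{\partial_tv_\tau}{1-\tau}+\cH[v_\tau]\geq\eps\quad\text{at }(t_0,x_0).
\end{equation}

\textbf{Step 4.} We prove (ii). For small $c$, the number $\tau=c\eps^2$ is admissible at every point. In view of (\ref{size}) and (\ref{deriv}), it remains to remove the factor $(1-\tau)^{-1}$ from (\ref{almost}). Since $\int\partial_s\rho\,ds=0$,
\[
\partial_tE_\tau(t,x)=-\frac{1-\tau}\tau\iint\big[F((1-\tau)t+\tau s,x+\eps\xi)-F(t,x+\eps\xi)\big]\partial_s\rho(s,\xi)\,ds\,d\xi.
\]
By (\ref{supconv}), $|\tilde w(t,x)-\tilde w(t',x)|\leq C|t-t'|^{1/2}$. Together with (\ref{ratio}) this gives $\tau|\partial_tv_\tau|\leq C\sqrt\tau$, with $C$ independent of $c$ and $\eps$. Therefore
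\[
\partial_tv_\tau+\cH[v_\tau]\geq\eps-2\tau|\partial_tv_\tau|\geq(1-2C\sqrt c)\eps,
\]
which is nonnegative for small $c$.

\textbf{Step 5.} We prove (i). Let $v_0$ be the function (\ref{vtau}) with $\tau=0$. As $\tau\to0$, the functions $v_\tau$ and all their space derivatives converge to those of $v_0$, uniformly on compact subsets of $[0,T]\times\R^n$. In particular $v_0$ satisfies (\ref{deriv}) with $j=0$, and $\cH[v_\tau]\to\cH[v_0]$ locally uniformly.

Take a partition of unity $\zeta_i(x)=\zeta(x-i)$, $i\in\mathbb Z^n$, with $0\leq\zeta\in C_c^\infty(\R^n)$. By (\ref{almost}), every sufficiently small $\tau_i$ is admissible on $[0,T]\times\operatorname{supp}\zeta_i$ and satisfies there
\[
|v_{\tau_i}-v_0|\leq\eps,\qquad\partial_tv_{\tau_i}+\cH[v_0]\geq\frac\eps2.
\]
Put $v=\sum_i\zeta_iv_{\tau_i}$. It is smooth, $w-C\eps\leq v\leq w$ by (\ref{size}), and $\partial_tv+\cH[v_0]\geq\eps/2$ because the $\zeta_i$ do not depend on $t$. The identity $v-v_0=\sum_i\zeta_i(v_{\tau_i}-v_0)$, Leibniz's rule and (\ref{deriv}) give $|D^kv|\leq C_k\eps^{1-k}$.

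Fix $R'\in(R,R+\eps]$ with $L_3R'<1$. Let $Q$ be a cube of the unit lattice. By continuity of $H$, there is $\eta_Q>0$ such that $|Dv|\leq R'$ and $|\cH[v]-\cH[v_0]|\leq\eps/2$ on $[0,T]\times Q$, provided $v-v_0$ and its first two space derivatives are bounded there by $\eta_Q$. Each $\operatorname{supp}\zeta_i$ meets finitely many cubes, and each cube meets finitely many supports. So we can meet all these requirements by decreasing the $\tau_i$. Then $v$ is a classical subsolution satisfying (\ref{bounds}). \ \rule{0.5em}{0.5em}

\begin{remark}
The orders in (\ref{bounds}) cannot be improved. Take $b=\sigma=g=0$ and $w=R|x_1|$. For $k\geq2$, the $k$-th difference of $w$ at the points $x_1=-h,0,\dots,(k-1)h$ has modulus $2Rh$. Thus $|v-w|\leq C\eps$ implies $h^k\|D^kv\|_\infty\geq2Rh-2^kC\eps$. The choice $h=2^kC\eps/R$ gives $\|D^kv\|_\infty\geq c_k\eps^{1-k}$ with $c_k>0$.
\end{remark}

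\section{The value function and classical subsolutions}

We first extend the verification inequality in the proof of \cite[Theorem 4.11]{HJX} to unbounded $\sigma$ and unbounded second derivatives.

\begin{lemma}\label{le-ver}
Suppose Assumption \ref{as} holds and $L_3R<1$. Let $v$ be a classical subsolution and let $W\in\Lip_R$ be a viscosity supersolution. If $v(T,\cdot)\leq W(T,\cdot)$, then $v\leq W$.
\end{lemma}

\begin{proof}
After increasing $R$ we may assume $v\in\Lip_R$. Suppose that $v>W$ at some point, which we may take in $(0,T)\times\R^n$. Let $M$ be as in (\ref{constants}) and fix $\mu>0$. For $\alpha>0$ and $t\in(0,T]$ put
\[
m(t,x)=\alpha t^{-1}e^{-\mu t}(1+|x|^2),\qquad\Theta(t,x,x')=v(t,x')-\frac{|x'-x|^2}{2m(t,x)}-Mm(t,x),
\]
and $\Phi_\alpha(t,x)=\max_{x'}\Theta(t,x,x')-W(t,x)$. By (\ref{supconv}), $\Phi_\alpha(t,x)$ is continuous in $(\alpha,t,x)$ and
\[
v-W-Mm\leq\Phi_\alpha\leq v-W-m.
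\]
Since $v-W$ grows at most linearly, the set $\{(\alpha,t,x):\alpha\geq\alpha_1,\ \Phi_\alpha(t,x)\geq0\}$ is a compact subset of $(0,\infty)\times(0,T]\times\R^n$. It is nonempty for small $\alpha_1>0$. Choose in it a point $(\alpha,t_0,x_0)$ with maximal $\alpha$. Then $\Phi_\alpha\leq0$ everywhere, $\Phi_\alpha(t_0,x_0)=0$, and $t_0<T$. Hence $W(t,x)-\Theta(t,x,x')$ has the minimum value zero at some point $(t_0,x_0,x_0')$.

At this point set $q=(x_0'-x_0)/m=Dv(t_0,x_0')$ and $\gamma=M-\frac12|q|^2\in[1,M]$. In the notation of Lemma \ref{le-two}, differentiation gives
\begin{gather*}
p:=D_x\Theta=q-\gamma Dm,\qquad\partial_t\Theta=\partial_tv-\gamma\partial_tm\geq\partial_tv+\mu m,\\
D^2\Theta[S,S']=\tr[S'(S')\tp D^2v]-\frac1m|S'-S-q\,Dm\tp S|^2-\gamma\tr[SS\tp D^2m].
\end{gather*}
Here $|p|\leq R$, because $W\in\Lip_R$. Let $V_u,\Sigma_u,f_u$ be evaluated at $(t_0,x_0,W(t_0,x_0),p,u)$, and put $b_u=b(t_0,x_0,W(t_0,x_0),V_u,u)$. Let $\Sigma_u',f_u'$ be evaluated at $(t_0,x_0',v(t_0,x_0'),q,u)$.

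In what follows, $C$ does not depend on $\mu$, $\alpha$ or $u$. We have $|\Sigma_u|+|b_u|\leq C(1+|x_0|)$, and therefore
\[
|Dm|(|\Sigma_u|+|b_u|)+|D^2m||\Sigma_u|^2\leq Cm.
\]
Moreover,
\[
|x_0'-x_0|\leq Rm,\qquad v(t_0,x_0')-W(t_0,x_0)=\big(M+\tfrac12|q|^2\big)m,\qquad V_u-q\tp\Sigma_u=-\gamma Dm\tp\Sigma_u.
\]
Lemma \ref{le-key}, together with $|(q-p)\tp b_u|\leq Cm$, now gives $|\Sigma_u'-\Sigma_u|+|f_u'-f_u|\leq Cm$. We apply Lemma \ref{le-two} (ii) with $S_u=\Sigma_u'$ and obtain
\[
0\geq(\partial_tv+\cH[v])(t_0,x_0')+(\mu-C)m\geq(\mu-C)m.
\]
For $\mu>C$ this is a contradiction.
\end{proof}

\begin{theorem}\label{th-dual}
Suppose Assumption \ref{as} holds and $L_3R<1$. Let $W\in\Lip_R$ be a viscosity solution to (\ref{hjb}) with $W(T,\cdot)=\phi$, for example the value function in Theorem \ref{th-hjx}. Then
\[
W=\sup\{v:\ v\text{ is a classical subsolution and }v(T,\cdot)\leq\phi\}.
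\]
For each $\eps\in(0,1]$, one smooth member of this family satisfies (\ref{bounds}) with $w=W$. If $b,\sigma,g$ do not depend on $u$, there is also a smooth classical supersolution $\bar v$ with $W\leq\bar v\leq W+C\eps$ and the same derivative bounds.
\end{theorem}

\begin{proof}
The first two assertions follow from Lemma \ref{le-ver} and Theorem \ref{th-main}. Without control, the coefficients $b(t,x,-y,-z)$, $\sigma(t,x,-y,-z)$ and $-g(t,x,-y,-z)$ satisfy Assumption \ref{as} and generate the Hamiltonian $-H(t,x,-y,-p,-A)$. The function $-W$ is a subsolution for it, so Theorem \ref{th-main} provides $-\bar v$.
\end{proof}

\begin{corollary}
Suppose Assumption \ref{as} holds and $L_3R<1$. Let $w,W\in\Lip_R$ be a viscosity subsolution and a viscosity supersolution with $w(T,\cdot)\leq W(T,\cdot)$. Then $w\leq W$.
\end{corollary}

\begin{proof}
Theorem \ref{th-main} and Lemma \ref{le-ver} give $w-C\eps\leq v\leq W$. Let $\eps\to0$.
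\end{proof}

\section{The equations generated by algebraic equations}

\subsection{The diffusion matrix depends on the gradient}

Let $a$ be a continuous map from $\R^n$ to the symmetric nonnegative $n\times n$ matrices. In this subsection, subsolution means viscosity subsolution on $(0,T)\times\R^n$ to
\begin{equation}\label{ql}
\partial_tw+\tfrac12\tr[a(Dw)D^2w]=0.
\end{equation}
We use the Bures-Wasserstein distance
\[
d_B(a,a')=\min\{|a^{1/2}-S|:\ S\in\R^{n\times n},\ SS\tp=a'\},
\]
which agrees with $|a^{1/2}-(a')^{1/2}|$ up to a factor $\sqrt2$ (Lemma \ref{le-bures}). For $R>0$ consider the following properties.

\begin{description}
\item[(P1)] There are $d\geq1$ and an $L_3$-Lipschitz map $\sigma:\R^{1\times d}\to\R^{n\times d}$, with $0<L_3R<1$, such that $a(p)=\sigma\sigma\tp(V(p))$ for $|p|\leq R$, where $V(p)=p\tp\sigma(V(p))$.

\item[(P2)] There is $\kappa>0$ such that
\begin{equation}\label{self}
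d_B(a(p),a(q))^2\leq\kappa\,(p-q)\tp a(q)(p-q)\qquad\text{for }|p|,|q|\leq R.
\end{equation}

\item[(P3)] There is $\kappa>0$ such that, for all subsolutions $w_1,w_2\in\Lip_R$, all $\eps>0$ and all $\theta\in(0,1)$, the following function is a subsolution:
\begin{equation}\label{mean}
\frac\eps\kappa\log\big(\theta e^{\kappa w_1^\eps/\eps}+(1-\theta)e^{\kappa w_2^\eps/\eps}\big).
\end{equation}

\item[(P4)] There are $\eps>0$ and $m\in C^2(\R)$, with $0\leq m'\leq1$ and $0<m'(0)<1$, such that $w_2^\eps+m(w_1^\eps-w_2^\eps)$ is a subsolution for all subsolutions $w_1,w_2\in\Lip_R$.
\end{description}

\begin{theorem}\label{th-char}
(i) Properties (P2) and (P3) are equivalent, with the same $R$ and the same $\kappa$.

(ii) Property (P1) implies (P2) with $\kappa=L_3^2(1-L_3R)^{-2}$. If $8\kappa R^2<1$, then (P2) implies (P1) with $d=n$.

(iii) Property (P3) implies (P4), and (P4) implies (P2) with $R$ replaced by $(1-m'(0))R/2$.

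In particular, if one of the four properties holds for some $R>0$, then all four hold for every sufficiently small $R$.
\end{theorem}

For the necessity of (\ref{self}) we need subsolutions whose sup-convolutions have prescribed derivatives at a point. Put $t_0=T/2$.

\begin{lemma}\label{le-jet}
Let $|p|<R$, let $\eps,\eta>0$, and let $P$ be symmetric and positive definite. Put $c=\eta-\frac1{2\eps}\tr[a(p)(I-P)]$. Then there is a subsolution $w\in\Lip_R$ such that, near $(t_0,0)$,
\[
w^\eps(t,x)=c(t-t_0)+p\tp x+\frac1{2\eps}x\tp(P^{-1}-I)x.
\]
\end{lemma}

\begin{proof}
The matrix $A=(I-P)/\eps$ has eigenvalues $\lambda_i<1/\eps$ and orthonormal eigenvectors $e_i$. Choose $\zeta\in C^\infty(\R)$ with $\zeta(s)=s^2/2$ near $0$, with $0\leq\zeta''\leq1$, and with $\|\zeta'\|_\infty$ so small that
\[
h(x)=p\tp x+\sum_i\lambda_i\zeta(e_i\tp x)
\]
satisfies $\|Dh\|_\infty<R$. The eigenvalues of $D^2h$ are bounded, and they are at most $\max_i\lambda_i^+<1/\eps$. The function $G=-\frac12\tr[a(Dh)D^2h]$ is bounded and continuous, and $G(0)=c-\eta$. Hence there is a smooth function $k\geq G+\eta/2$ which equals $c$ near $0$ and is constant outside a ball.

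Take a smooth $\gamma$ with $0\leq\gamma'\leq1$ and $\gamma(t)=t-t_0$ near $t_0$. Set
\[
w(t,x)=h(x)+\gamma(t)k(x)+(t-t_0-\gamma(t))\max k.
\]
Then $\partial_tw\geq k$. If $\|\gamma\|_\infty$ is small, then $w\in\Lip_R$, $D^2w<I/\eps$ everywhere, and
\[
-\tfrac12\tr[a(Dw)D^2w]\leq G+\eta/2\leq\partial_tw.
\]
So $w$ is a subsolution, and it equals $c(t-t_0)+p\tp x+\frac12x\tp Ax$ near $(t_0,0)$.

The function of $\hat x$ maximized in (\ref{supconv}), with $\delta=\eps$, is strictly concave. For $(t,x)$ near $(t_0,-\eps p)$, its maximizer is therefore the critical point $\hat x=P^{-1}(x+\eps p)$. Thus $w^\eps$ is a quadratic polynomial near $(t_0,-\eps p)$, with $\partial_tw^\eps=c$ and $Dw^\eps=p+AP^{-1}(x+\eps p)$. Since $AP^{-1}=(P^{-1}-I)/\eps$, it remains to translate $w$ in $x$ and add a constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-char}]
\textbf{Step 1.} We show that (P2) implies (P3). Put $K=\kappa/\eps$. The function (\ref{mean}) belongs to $\Lip_R$. Let a test function touch it from above at some point, with gradient $q$ there. Then $|q|\leq R$.

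The proof of Lemma \ref{le-sup} does not use the algebraic equation, so the lemma applies to (\ref{ql}) with $\Sigma=a^{1/2}$, $f=0$, $\delta\equiv\eps$ and $M=0$. Suppose that $w_i^\eps-\varphi$ has a local maximum at a point where $D\varphi=p$. Choose $S$ with $SS\tp=a(q)$ and $|a(p)^{1/2}-S|=d_B(a(p),a(q))$. By (\ref{supineq}) and (\ref{self}),
\begin{equation}\label{frozen2}
\partial_t\varphi+\frac12\tr[a(q)D^2\varphi]+\frac K2(D\varphi-q)\tp a(q)(D\varphi-q)\geq0.
\end{equation}
As in Step 3 of the proof of Theorem \ref{th-main}, this says that $e^{Kw_1^\eps}$ and $e^{Kw_2^\eps}$ satisfy one and the same linear inequality with constant coefficients. By Lemma \ref{le-lin}, so do their convex combinations. Hence (\ref{frozen2}) also holds for functions touching (\ref{mean}) from above. For the test function we started with, the last term of (\ref{frozen2}) vanishes. This proves (P3).

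\textbf{Step 2.} Assume (P4), and put $\theta_1=\theta=m'(0)$ and $\theta_2=1-\theta$. For $i=1,2$, let $w_i$ be given by Lemma \ref{le-jet} with data $p_i,P_i,\eps,\eta$, and put $q=\theta_1p_1+\theta_2p_2$. The function $w_2^\eps+m(w_1^\eps-w_2^\eps)$ is $C^2$ near $(t_0,0)$. At this point its time derivative is $\theta_1c_1+\theta_2c_2$, its gradient is $q$, and its Hessian is
\[
\frac1\eps\sum_i\theta_i(P_i^{-1}-I)+m''(0)(p_1-p_2)(p_1-p_2)\tp.
\]
We multiply the subsolution inequality by $2\eps$ and let $\eta\to0$. This gives
\[
\sum_i\theta_i\Big(\tr[a(p_i)(I-P_i)]+\tr[a(q)(I-P_i^{-1})]\Big)\leq\eps m''(0)\,(p_1-p_2)\tp a(q)(p_1-p_2).
\]
Take $P_2=I$ and the supremum over $P_1$, using (\ref{dual}). Write $p=p_1$, so that $p_1-p_2=(p-q)/(1-\theta)$. We obtain
\begin{equation}\label{necessary}
d_B(a(p),a(q))^2\leq\frac{\eps m''(0)}{\theta(1-\theta)^2}\,(p-q)\tp a(q)(p-q)
\end{equation}
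whenever $|p|<R$ and $|q-\theta p|<(1-\theta)R$. These conditions hold for $|p|,|q|\leq(1-\theta)R/2$, which proves the second part of (iii).

\textbf{Step 3.} Assume (P3). Then (P4) holds with $m(r)=\frac\eps\kappa\log(\theta e^{\kappa r/\eps}+1-\theta)$, for every $\theta\in(0,1)$. Here $m'(0)=\theta$ and $\eps m''(0)=\kappa\theta(1-\theta)$, so the constant in (\ref{necessary}) equals $\kappa/(1-\theta)$. Letting $\theta\to0$ gives (\ref{self}) for $|p|,|q|<R$, and by continuity on the closed ball. This completes (i) and (iii).

\textbf{Step 4.} We prove (ii). If $\Sigma$ is any matrix function and $V(p)=p\tp\Sigma(p)$, then
\begin{equation}\label{identity}
V(p)-V(q)=p\tp(\Sigma(p)-\Sigma(q))+(p-q)\tp\Sigma(q).
\end{equation}
Under (P1) take $\Sigma=\sigma\circ V$. Then $|\Sigma(p)-\Sigma(q)|\leq L_3|V(p)-V(q)|$, and (\ref{identity}) gives
\[
(1-L_3R)|\Sigma(p)-\Sigma(q)|\leq L_3|(p-q)\tp\Sigma(q)|.
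\]
Since $d_B(a(p),a(q))\leq|\Sigma(p)-\Sigma(q)|$ by Lemma \ref{le-bures}, (P2) follows.

Conversely, assume (P2) and let $\ell=\sqrt{2\kappa}$, so that $\ell R<\frac12$. Take $\Sigma=a^{1/2}$ and $V(p)=p\tp\Sigma(p)$. By Lemma \ref{le-bures} and (\ref{identity}),
\[
|\Sigma(p)-\Sigma(q)|\leq\ell|(p-q)\tp\Sigma(q)|\leq\ell|V(p)-V(q)|+\ell R|\Sigma(p)-\Sigma(q)|.
\]
Hence $\sigma(V(p)):=\Sigma(p)$ is well defined on $\{V(p):|p|\leq R\}$, even if $V$ is not injective. It is Lipschitz with constant $L_3=\ell/(1-\ell R)$, and $L_3R<1$. Kirszbraun's theorem extends it to $\R^{1\times n}$ with the same constant. By construction $V(p)=p\tp\sigma(V(p))$ and $a(p)=\sigma\sigma\tp(V(p))$, which is (P1).
\end{proof}

\begin{remark}
If $m$ is affine, then (\ref{necessary}) forces $a$ to be constant near the origin. So the exponential mean in (P3) cannot in general be replaced by the arithmetic mean.
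\end{remark}

\begin{remark}
For small $R$, condition (\ref{self}) holds whenever $a$ is Lipschitz and $a(0)$ is positive definite. In the degenerate case it forces $a(p)=a(q)$ when $p-q\in\ker a(q)$. For example, $a(p)=\mathrm{diag}(1,p_1^2)$ is generated by $\sigma(z)=\mathrm{diag}(1,z_1)$ for every $R<1$, although $V(p)=(p_1,p_1p_2)$ is not injective. In contrast, $\mathrm{diag}(1,p_2^2)$, $|p|^2I$ and $pp\tp$ have Lipschitz square roots but satisfy none of (P1)--(P4) for any $R>0$.
\end{remark}

\subsection{The one-dimensional case}

Let $n=1$, let $s\geq0$ and $f$ be Lipschitz functions on $\R$, and consider
\begin{equation}\label{oned}
\partial_tw+\tfrac12s(\partial_xw)^2\partial_{xx}w+f(\partial_xw)=0.
\end{equation}

\begin{theorem}\label{th-1d}
The following statements are equivalent.

(i) For some $R>0$ there are Lipschitz functions $b,\sigma,g$ of $z$ alone, with $L_3R<1$, whose Hamiltonian (\ref{ham}) equals $\frac12s(p)^2A+f(p)$ for $|p|\leq R$.

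(ii) For some $R>0$, every viscosity subsolution to (\ref{oned}) in $\Lip_R$ is a locally uniform limit on $[0,T]\times\R$ of $C^{1,2}$ subsolutions, and the same holds for supersolutions.

(iii) Either $s(0)>0$, or $s$ vanishes and $f$ is affine in a neighbourhood of $0$.
\end{theorem}

\begin{proof}
Assume (iii). If $s(0)>0$, then $p\mapsto ps(p)$ has a Lipschitz inverse $\pi$ near $0$. Take $d=1$, $b=0$, $\sigma=s\circ\pi$ and $g=f\circ\pi$ on a small interval, and extend $\sigma$ and $g$ by constants. Then (i) holds for small $R$. In the other case take $\sigma=0$ and constant $b,g$.

Assume (i). We apply Theorem \ref{th-main} in $\Lip_{R/2}$ with $\eps\leq R/2$, and treat supersolutions as in the proof of Theorem \ref{th-dual}. The approximations have slope at most $R$, so (ii) holds with $R/2$.

Finally assume (ii) and $s(0)=0$. Let $s(p_0)=0$, and let $w\in\Lip_R$ be a subsolution such that $w(t,x)-p_0x\to+\infty$ as $|x|\to\infty$, uniformly in $t$. We claim that
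\begin{equation}\label{mono}
t\mapsto\min_x\{w(t,x)-p_0x\}+f(p_0)t\quad\text{is nondecreasing}.
\end{equation}
Take a compact interval $J$ outside whose interior $w(t,x)-p_0x$ exceeds its minimum by at least $1$, for all $t$. Let $v$ be a $C^{1,2}$ subsolution with $|v-w|<\frac12$ on $[0,T]\times J$. The minimum of $v(t,x)-p_0x$ over $J$ is attained at interior points. There $\partial_xv=p_0$, and so $\partial_tv+f(p_0)\geq0$. This minimum is a Lipschitz function of $t$, and its derivative, where it exists, equals $\partial_tv$ at a minimum point. Letting $v\to w$ proves (\ref{mono}).

Suppose that $s(q)>0$ for some $q$ with $0<|q|<R$. Choose $c,\eta>0$ such that $s\geq c$ on $[q-\eta,q+\eta]\subset(-R,R)$. With a scalar Brownian motion $B$, let $\psi(t,x)=\mathbb E|x+cB_{T-t}|$. This function is convex and $1$-Lipschitz in $x$, solves $\partial_t\psi+\frac12c^2\partial_{xx}\psi=0$, and satisfies $\psi\geq c'\sqrt{T-t}$ with $c'>0$. Put $C_0=\max_{[-R,R]}|f|$. Then
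\[
w=\max\{qx+\eta\psi,\,-qx\}-C_0(T-t)
\]
is a maximum of two subsolutions in $\Lip_R$, and (\ref{mono}) applies to it with $p_0=0$. Since $\min_xw(T,x)=0$, we get
\[
\tfrac12\eta c'\sqrt{T-t}-C_0(T-t)\leq\min_xw(t,x)\leq C_0(T-t).
\]
This is impossible for $t$ close to $T$. Hence $s=0$ on $[-R,R]$.

Now let $-R\leq p_1<p_2\leq R$ and $p_0=\theta p_1+(1-\theta)p_2$ with $\theta\in(0,1)$. For the subsolution $w=\max_i\{p_ix-f(p_i)t\}$, the minimum in (\ref{mono}) equals $-(\theta f(p_1)+(1-\theta)f(p_2))t$. Thus $f$ is concave on $[-R,R]$. The same argument for supersolutions shows that $f$ is convex there. So $f$ is affine on $[-R,R]$, and (iii) holds.
\end{proof}

\section{Appendix}

\subsection{Test functions with an extra variable}

Let $\Theta(t,x,x')$ be of class $C^{1,2}$, with space variable $(x,x')\in\R^{2n}$. For $S,S'\in\R^{n\times d}$ with columns $S_j,S_j'$, put
\[
D^2\Theta[S,S']=\sum_{j=1}^d\binom{S_j}{S_j'}\tp D^2_{(x,x')}\Theta\binom{S_j}{S_j'}.
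\]

\begin{lemma}\label{le-two}
Let $w\in\Lip_R$, and suppose that $w(t,x)-\Theta(t,x,x')$ has a local extremum at $(t_0,x_0,x_0')$ with $0<t_0<T$. Then $p=D_x\Theta(t_0,x_0,x_0')$ satisfies $|p|\leq R$. Let $\Sigma_u,f_u$ be the values of $\Sigma,f$ at $(t_0,x_0,w(t_0,x_0),p,u)$.

(i) If $w$ is a viscosity subsolution and the extremum is a maximum, then, for all $u\in U$ and $S\in\R^{n\times d}$,
\[
\partial_t\Theta+\tfrac12D^2\Theta[\Sigma_u,S]+f_u\geq0.
\]

(ii) If $w$ is a viscosity supersolution and the extremum is a minimum, then, for every bounded family $(S_u)_{u\in U}$ in $\R^{n\times d}$,
\[
\inf_{u\in U}\big\{\partial_t\Theta+\tfrac12D^2\Theta[\Sigma_u,S_u]+f_u\big\}\leq0.
\]
\end{lemma}

\begin{proof}
The bound on $p$ follows from the Lipschitz property. In case (i), $\Theta(t_0,x_0,\cdot)$ has a local minimum at $x_0'$. For $\eta>0$ put $\Theta^\eta=\Theta+\eta|x'-x_0'|^2$. At the extremum point, $D_{x'}\Theta^\eta=0$ and $D^2_{x'x'}\Theta^\eta>0$. Let
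\[
Q=-(D^2_{x'x'}\Theta^\eta)^{-1}D^2_{x'x}\Theta^\eta,\qquad\varphi(t,x)=\Theta^\eta(t,x,x_0'+Q(x-x_0)).
\]
Then $w-\varphi$ has a local maximum at $(t_0,x_0)$. There $\partial_t\varphi=\partial_t\Theta$, $D\varphi=p$, and
\[
\xi\tp D^2\varphi\,\xi=\min_{\xi'\in\R^n}\binom{\xi}{\xi'}\tp D^2_{(x,x')}\Theta^\eta\binom{\xi}{\xi'}\qquad(\xi\in\R^n).
\]
Hence $\tr[\Sigma_u\Sigma_u\tp D^2\varphi]\leq D^2\Theta[\Sigma_u,S]+2\eta|S|^2$. We insert this in the subsolution inequality and let $\eta\to0$. In case (ii) we use $\Theta-\eta|x'-x_0'|^2$ and get $\tr[\Sigma_u\Sigma_u\tp D^2\varphi]\geq D^2\Theta[\Sigma_u,S_u]-2\eta|S_u|^2$. The error tends to zero uniformly in $u$.
\end{proof}

\subsection{Linear inequalities with constant coefficients}

The following equivalence is well known, and holds much more generally \cite{Ishii}.

\begin{lemma}\label{le-lin}
Let $a_0\geq0$ be a symmetric matrix, $\beta\in\R^n$ and $c\in\R$. A continuous function $F$ on an open subset of $\R^{1+n}$ satisfies
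\[
\partial_tF+\tfrac12\tr[a_0D^2F]+\beta\tp DF+cF\geq0
\]
in the viscosity sense if and only if it does so in the sense of distributions.
\end{lemma}

\begin{proof}
Suppose the inequality holds in the viscosity sense. The local sup-convolutions of $F$ in $(t,x)$ are semiconvex and converge to $F$ locally uniformly. They satisfy the same inequality up to an error which tends to zero locally uniformly. By Alexandrov's theorem they satisfy it almost everywhere. The singular part of the Hessian of a semiconvex function is nonnegative, so they also satisfy it as distributions, and we pass to the limit. Conversely, the mollifications of a distributional subsolution are smooth subsolutions, and viscosity inequalities are stable under locally uniform convergence.
\end{proof}

\subsection{The Bures-Wasserstein distance}

\begin{lemma}\label{le-bures}
For symmetric nonnegative matrices $a,a'$,
\begin{equation}\label{dual}
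d_B(a,a')^2=\sup_{P>0}\big\{\tr[a(I-P)]+\tr[a'(I-P^{-1})]\big\}.
\end{equation}
If $S,S'\in\R^{n\times d}$, $SS\tp=a$ and $S'(S')\tp=a'$, then $d_B(a,a')\leq|S-S'|$. Moreover, $|a^{1/2}-(a')^{1/2}|\leq\sqrt2\,d_B(a,a')$.
\end{lemma}

\begin{proof}
Put $\mathcal F=\tr[(a^{1/2}a'a^{1/2})^{1/2}]$. For positive definite $a,a'$, the formulas
\[
d_B(a,a')^2=\tr\,a+\tr\,a'-2\mathcal F,\qquad2\mathcal F=\inf_{P>0}\{\tr[aP]+\tr[a'P^{-1}]\}
\]
are proved in \cite{BJL}. They extend to nonnegative matrices on replacing $a,a'$ by $a+\eta I,a'+\eta I$ and letting $\eta\downarrow0$, since the infima over $\eta$ and $P$ commute. This gives (\ref{dual}). The expression in braces in (\ref{dual}) equals $|S-S'|^2-|P^{1/2}S-P^{-1/2}S'|^2$, which proves the second assertion. The last one follows from the inequality $|(SS\tp)^{1/2}-(S'(S')\tp)^{1/2}|\leq\sqrt2|S-S'|$ of Araki and Yamagami \cite{AY}.
\end{proof}

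\begin{thebibliography}{99}

\bibitem{AY} H. Araki and S. Yamagami, An inequality for Hilbert-Schmidt norm, Comm. Math. Phys. 81 (1981), 89--96.

\bibitem{BdF} P. Bank and F. de Feo, Duality methods in stochastic optimal control, arXiv:2602.17823.

\bibitem{BJ} G. Barles and E. R. Jakobsen, On the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations, M2AN Math. Model. Numer. Anal. 36 (2002), 33--54.

\bibitem{BJL} R. Bhatia, T. Jain and Y. Lim, On the Bures-Wasserstein distance between positive definite matrices, Expo. Math. 37 (2019), 165--191.

\bibitem{BN} B. Bouchard and M. Nutz, Stochastic target games and dynamic programming via regularized viscosity solutions, Math. Oper. Res. 41 (2016), 109--124.

\bibitem{Caf} L. A. Caffarelli, A Harnack inequality approach to the regularity of free boundaries. Part I, Rev. Mat. Iberoamericana 3 (1987), 139--162.

\bibitem{CZ} Q. Chen and Z.-X. Zhu, A new selection problem for degenerate viscous Hamilton-Jacobi equations, arXiv:2605.12996.

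\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{FV} W. H. Fleming and D. Vermes, Convex duality approach to the optimal control of diffusions, SIAM J. Control Optim. 27 (1989), 1136--1155.

\bibitem{HLP} F. R. Harvey, H. B. Lawson, Jr. and S. Pli\'s, The Richberg technique for subsolutions, arXiv:2005.04033.

\bibitem{HJX} M. Hu, S. Ji and X. Xue, The existence and uniqueness of viscosity solution to a kind of Hamilton-Jacobi-Bellman equations, arXiv preprint (2018); SIAM J. Control Optim. 57 (2019). Statements are numbered as in the arXiv version.

\bibitem{Ishii} H. Ishii, On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions, Funkcial. Ekvac. 38 (1995), 101--120.

\bibitem{JLS} R. Jensen, P.-L. Lions and P. E. Souganidis, A uniqueness result for viscosity solutions of second order fully nonlinear partial differential equations, Proc. Amer. Math. Soc. 102 (1988), 975--978.

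\bibitem{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields 117 (2000), 1--16.

\bibitem{KV} K. Kunisch and D. V\'asquez-Varas, Structure preserving approximation of semiconcave functions, arXiv:2602.07770.

\bibitem{LW} J. Li and Q. Wei, Optimal control problems of fully coupled FBSDEs and viscosity solutions of Hamilton-Jacobi-Bellman equations, SIAM J. Control Optim. 52 (2014), 1622--1662.

\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, Probab. Theory Related Fields 98 (1994), 339--359.

\bibitem{WZ} H. Wang and J. Zhang, Forward backward SDEs in weak formulation, arXiv:1712.08982.

\end{thebibliography}

\end{document}
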